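# Limits of the Rectangle LP for Unsplittable Flow on a Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Unsplittable Flow Problem on a Path* (UFPP) we look for a most profitable set of tasks that fits under the edge capacities of a path. Anagnostopoulos et al. [IPCO 2013] obtained a constant integrality gap for unit weights from the following fact: the canonical LP for independent sets of rectangles has gap at most 13 when the rectangles have unit weights and come from UFPP. We study how far this statement can be improved.

We first lower 13 to 3. For monotone capacities, a bound of 2 was already known. We then show that the bound 2 needs unit weights and that the bound 3 needs the geometry of UFPP. With weights, the gap is at least $7/3$ even for monotone capacities. Moreover, the weighted version of their UFPP relaxation with point constraints has gap at least $28/3$, so it cannot match their extended formulation of gap $7+\varepsilon$.

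For arbitrary axis-parallel rectangles with unit weights, we prove that the gap is at least $13/3$. The best previous lower bound, both for this gap and for the ratio of piercing to packing, was $5/2$ [Ajwani et al., 2026]. The same construction gives, for every $k\ge2$, rectangle graphs with clique number $\omega\le k+2$ and chromatic number at least $5k$. The earlier constructions known to us need about $3\omega$ colors.

## 1 Introduction

An instance of the *Unsplittable Flow Problem on a Path* (UFPP) consists of a path with edge capacities $u_e$ and a set $\mathcal T$ of tasks. We number the vertices from left to right. Task $T_i$ uses the edges between two vertices $s_i<t_i$, and has a demand $d_i>0$ and a weight $w_i\ge0$. We write $\mathcal T_e$ for the tasks that use $e$. A set of tasks is *feasible* if its total demand on every edge $e$ is at most $u_e$, and we seek a feasible set of maximum weight.

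Let $b_i$ be the smallest capacity along $T_i$. We assume $d_i\le b_i$ and put $\ell_i:=b_i-d_i$. The task is *large* if $d_i>b_i/2$. Following Bonsma et al. [6], we identify $T_i$ with the open rectangle $(s_i,t_i)\times(\ell_i,b_i)$, and we call the rectangles of an instance *UFPP rectangles*. A set of pairwise disjoint rectangles is *independent*. Independent sets of UFPP rectangles are feasible, since above each edge $e$ they occupy disjoint parts of $(0,u_e)$.

The canonical relaxation of *Maximum Independent Set of Rectangles* (MISR) for a family $\mathcal R$ is

$$\mathrm{LP}_{\mathrm{MISR}}=\Big\{\max\sum_{R\in\mathcal R}w_Ry_R\ :\ \sum_{R\ni q}y_R\le1\ \ \forall q\in\mathbb R^2;\ \ y\ge0\Big\}.$$

In a feasible set, no point lies in more than four rectangles of large tasks [6]. This led Anagnostopoulos, Grandoni, Leonardi, and Wiese [2] to the relaxation

$$\mathrm{LP}^+_{\mathrm{UFPP}}=\Big\{\max\sum_iw_ix_i\ :\ \sum_{T_i\in\mathcal T_e}d_ix_i\le u_e\ \ \forall e;\ \sum_{\text{large }T_i\ni q}x_i\le4\ \ \forall q;\ \ 0\le x\le1\Big\}.$$

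They proved that its gap is constant for unit weights. The main step [2, Theorem 1] bounds the gap of $\mathrm{LP}_{\mathrm{MISR}}$ by 13 under two hypotheses: the weights are all 1, and the rectangles come from UFPP. For arbitrary weights they gave a different, extended formulation with gap $7+\varepsilon$.

### 1.1 Our Contribution

We ask how much the constant 13 can be lowered, and what is lost when either hypothesis is dropped. The gap of a class of instances always means the supremum over the class.

**Unweighted UFPP.** UFPP rectangles with independence number $\nu\ge1$ can be pierced by $3\nu-2$ points (see Section 2). Thus 13 can be replaced by 3. The proof is a short extension of an argument of Correa et al. [12], who obtained $2\nu-1$ for rectangles touching a diagonal. This is the case of monotone capacities. Our two main results are lower bounds, to be compared with these constants 2 and 3.

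**Weighted UFPP.** With weights, $\mathrm{LP}_{\mathrm{MISR}}$ has gap at least $7/3$ on UFPP rectangles with increasing capacities (see Section 3). So for monotone capacities, weights make the gap strictly larger. The same bound holds for every relaxation of UFPP in the variables $x_i$ in which each inequality involves only tasks with a common edge. This includes the LP with the rank constraints of Chekuri et al. [11].

On the same instances the gap of $\mathrm{LP}^+_{\mathrm{UFPP}}$ is at least $28/3$; the extra factor 4 is the right-hand side of its point constraints. Hence no analysis can bring this relaxation down to the $7+\varepsilon$ of the extended formulation.

**Arbitrary rectangles.** For general axis-parallel rectangles with unit weights, the gap is at least $13/3$ (see Section 4). The best previous bound was $5/2$ [1, 4]. Since $13/3>3$, UFPP rectangles are strictly better behaved than general ones in the unweighted case. Our families also need $(13/3-\varepsilon)\nu$ piercing points, and they need at least $5k$ colors while having clique number at most $k+2$.

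The construction starts from rectangles that touch only along their boundaries. We superimpose $k$ layers of such contact patterns. Each layer adds as much to the chromatic number as one pattern does, but the contacts of all layers together add only 2 to the clique number.

We do not know whether any of the constants $3$, $7/3$, and $13/3$ is tight. In particular, we separate weighted from unweighted UFPP rectangles only for monotone capacities.

### 1.2 Preliminaries and Related Work

All families are finite and all rectangles are axis-parallel. We write $\nu$ for the largest size of an independent set and $\tau$ for the least number of points that pierce all rectangles. The *depth* of a point is the number of rectangles containing it. By the Helly property, the maximum depth equals the clique number $\omega$ of the intersection graph. The vector $y\equiv1/\omega$ is feasible for $\mathrm{LP}_{\mathrm{MISR}}$, and for unit weights the LP value is at most $\tau$.

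Let $\chi$ denote the chromatic number of the intersection graph. A *fractional coloring* gives each rectangle a set of reals ("colors") of measure 1, so that intersecting rectangles get disjoint sets. The fractional chromatic number $\chi_f$ is the least possible measure of the union of these sets. By LP duality,

$$\chi_f=\max\Big\{\sum_Rw_R\ :\ w\ge0,\ \ w(I)\le1\text{ for every independent set }I\Big\}.\tag{1}$$

UFPP now has a PTAS [14], and constant upper bounds are known for $\mathrm{LP}_{\mathrm{MISR}}$ on all rectangles. Zerbib [20] proves $\tau=O(\nu)$ and reports a bound of $2^{18}$ on the weighted gap, due to Gajjala, Raman, and Ray. The lower bound on the gap rose from $3/2$ [9] to 2 [8, 12], and then to $5/2$ in the work that disproved Wegner's conjecture [1, 4]. The families of [1] are triangle-free, and such families cannot have gap above 3 [1]. For rectangles touching a diagonal, the lower bound on $\tau/\nu$ in [12] is $3/2$.

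The coloring problem goes back to Asplund and Grünbaum [3]. Chalermsook and Walczak [10] proved $\chi=O(\omega\log\omega)$. Kostochka [17] states a lower bound of $3\omega$, and Krawczyk and Walczak [18] derive $3\omega-2$ from the on-line lower bound of Kierstead and Trotter [16].

We use several earlier ideas. Nesting copies of a family inside thin strips, as in Section 3, is the scheme of [3, 7, 18]. Placing overlaps where the depth is low appears in [3, 16], and the term *port* comes from [1]. Lemma 9 extends the grid composition of [1] from two layers to many, with boxes of equal area and varying aspect ratio as in [19]. Contact graphs of rectangles, with corner contacts counted, were known to need five colors in some cases [13], and six always suffice [5].

## 2 Integrality Gap at Most 3 for Unweighted UFPP Rectangles

Fix a nonempty family of UFPP rectangles. As in [12], we stab it with few vertical lines and few horizontal segments, and keep only some of the crossings. The new point is that the horizontal segments are organized in a forest.

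A *chain* in a rooted forest is the path from a node to one of its ancestors (possibly itself).

**Lemma 1.** *Given a set of chains, we can compute in polynomial time some $m$ pairwise disjoint chains of the set, together with $m$ nodes that meet all its chains.*

*Proof.* Choose a chain whose end nearer to the root is deepest. Select that end, delete all chains through it, and repeat. A remaining chain that meets the chosen one contains the selected node. Hence the chosen chains are disjoint. ∎

Sort the distinct numbers among the $\ell_i$ and $u_e$, and let $H$ be the set of midpoints of consecutive ones. A *chord* of height $h\in H$ is a maximal nonempty run of consecutive edges with capacities above $h$. Its parent is the chord of the next lower height that contains it, if there is a lower height. A chord of height $h$ *spans* $T_i$ if it contains all edges of $T_i$ and $\ell_i<h<b_i$.

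The chords spanning $T_i$ form a nonempty chain, and intersecting rectangles are spanned by a common chord. Lemma 1 therefore gives a set $Q$ of chords that span all rectangles, and an independent set of size $|Q|$. Applied to the edges of the path, it also gives a set $P$ of edges that meets every task, and an independent set of size $|P|$.

For an edge $e$ of a chord $c$, let $q(e,c)$ be the point above the middle of $e$ at the height of $c$. Call $c'\in Q$ a *$Q$-child* of $c\in Q$ if $c$ is its nearest proper ancestor in $Q$. We select the following points, whenever they exist:

- For each $e\in P$, the point $q(e,c)$, where $c$ is the highest chord of $Q$ containing $e$.
- For each $Q$-child $c'$ of a chord $c$, the points $q(e,c)$, where $e$ is the leftmost or the rightmost edge of $P$ in $c'$.

**Lemma 2.** *Every rectangle contains a selected point.*

*Proof.* Let $c$ be the highest chord of $Q$ that spans $T_i$, and let $f$ be an edge of $T_i$ with capacity $b_i$. No $Q$-child of $c$ contains $f$. Indeed, such a child would have height between $\ell_i$ and $b_i$, so it would span $T_i$.

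Let $e\in P$ be an edge of $T_i$. If no $Q$-child of $c$ contains $e$, then the first rule selects $q(e,c)\in T_i$. Otherwise $e$ lies in a $Q$-child $c'$, and by symmetry we may assume that $f$ is to the left of $c'$. The leftmost edge $e'$ of $P$ in $c'$ lies between $f$ and $e$, so $T_i$ uses it. The second rule selects $q(e',c)\in T_i$. ∎

**Theorem 1.** *For every nonempty family of UFPP rectangles, we can compute in polynomial time an independent set $I$ and a piercing set of at most $3|I|-2$ points. In particular, for unit weights the gap of $\mathrm{LP}_{\mathrm{MISR}}$ on UFPP rectangles is at most 3.*

*Proof.* We selected at most $|P|+2(|Q|-1)$ points. Let $I$ be the larger of the two independent sets. ∎

For nondecreasing capacities, every chord reaches the right end of the path. Then $f$ is always to the left of $c'$, and one point per $Q$-child suffices. This recovers the factor 2 of [12, 15] for monotone capacities.

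## 3 Integrality Gap at Least 7/3 for Weighted UFPP

By (1), it suffices to find UFPP rectangles with $\chi_f\ge(7/3-\varepsilon)\omega$. We first work with closed rectangles that touch a diagonal, and turn them into tasks in Section 3.2.

For $l<p<r$ let $\langle l,p,r\rangle:=[p,r]\times[l,p]$. We call $l,p,r$ its *coordinates* and $p$ its *apex*. A *diagonal family* is a family of such rectangles in which no apex equals a coordinate of another rectangle.

Each diagonal family comes with a finite nonempty set $Z\subset\mathbb R$ of *ports*. We require that no port is a coordinate, and that each rectangle $\langle l,p,r\rangle$ has a port in $(l,p)$ and a port in $(p,r)$. The *row* of a port $z$ is the line $\mathbb R\times\{z\}$, and its *column* is $\{z\}\times\mathbb R$.

The family has *type* $(a,b,c,d)$ if its depth is

- at most $a$ everywhere,
- at most $b$ on the rows,
- at most $c$ on the columns, and
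- at most $d$ on $Z\times Z$.

The reflection $(x,y)\mapsto(-y,-x)$ sends $\langle l,p,r\rangle$ to $\langle-r,-p,-l\rangle$. With the ports $-Z$, it turns a family of type $(a,b,c,d)$ into one of type $(a,c,b,d)$ with the same intersection graph.

We start from a clique whose depth on $Z\times Z$ is only a third of its size.

**Lemma 3.** *For every $k\ge1$ there is a diagonal family of type $(3k,2k,2k,k)$ with $\chi_f=3k$.*

*Proof.* Let $A=\langle0,3,8\rangle$, $B=\langle2,5,8\rangle$, and $C=\langle2,7,10\rangle$. Take $k$ copies of each, adding $i/(2k)$ to all coordinates of the $i$-th copy, for $0\le i<k$. All $3k$ rectangles contain $(7.5,\,2.5)$, so $\chi_f=3k$. Let $Z=\{1,4,6,9\}$. The copies meet exactly the following lines.

| copies of | rows | columns |
|---|---|---|
| $A$ | 1 | 4, 6 |
| $B$ | 4 | 6 |
| $C$ | 4, 6 | 9 |

Each line meets at most two of the three groups, and each point of $Z\times Z$ lies in at most one group. ∎

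### 3.1 Forcing Two New Colors per Unit of Depth

Let $\mathcal F$ be a diagonal family. Around its ports $z$ choose pairwise disjoint closed intervals $W_z$ that contain no coordinate. We call them *windows*. Moving either coordinate of a point within a window does not change which rectangles of $\mathcal F$ contain the point. In particular, no rectangle meets $W_z\times W_z$, since none contains $(z,z)$.

For another diagonal family $\mathcal G$, we obtain $\mathcal F\circ\mathcal G$ by adding to $\mathcal F$ one copy of $\mathcal G$ for each window. The copy is made by an increasing affine map that sends the coordinates and ports of $\mathcal G$ into $W_z$. The ports of $\mathcal F\circ\mathcal G$ are those of the copies. They satisfy our requirements because every window contains one.

If $\mathcal F$ and $\mathcal G$ both have type $(a,b,c,d)$, then so does $\mathcal F\circ\mathcal G$. Indeed, inside a square $W_z\times W_z$ only one copy of $\mathcal G$ contributes to the depth. Outside these squares only $\mathcal F$ contributes, and there a new port in $W_z$ behaves like $z$.

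Let $\mathcal F_0$ be the empty family with one port, and let $\mathcal F_{m+1}:=\mathcal F_m\circ\mathcal F$. In a fractional coloring, a row *sees* the colors of the rectangles that it meets.

**Lemma 4.** *Let $\mathcal F$ have $s$ ports. In every fractional coloring of $\mathcal F_m$, where $m\ge1$, some row sees colors of measure at least $\big(1-(1-1/s)^m\big)\chi_f(\mathcal F)$.*

*Proof.* Suppose that the row of a port $z$ of $\mathcal F_i$ sees the set $\Phi$ on the rectangles of $\mathcal F_i$. The copy of $\mathcal F$ in $W_z$ uses colors of measure at least $\chi_f(\mathcal F)-|\Phi|$ outside $\Phi$. Each of its rectangles meets one of its $s$ rows, so one of these rows sees at least a $1/s$ fraction of these colors. That row also sees all of $\Phi$. Hence the set $\Phi'$ that it sees in $\mathcal F_{i+1}$ satisfies

$$\chi_f(\mathcal F)-|\Phi'|\le(1-1/s)\big(\chi_f(\mathcal F)-|\Phi|\big).$$

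Apply this $m$ times, starting from $\Phi=\emptyset$. ∎

**Lemma 5.** *Let $\mathcal F$ have type $(a,b,c,d)$ and let $\varepsilon>0$. There is a diagonal family $\mathcal F'$ with $\chi_f(\mathcal F')\ge\chi_f(\mathcal F)+2-\varepsilon$ and of type*

$$\big(\max\{a,b+2\},\ \ b+1,\ \ \max\{c,d+2\},\ \ d+1\big).$$

*Proof.* Choose $m$ so that the bound of Lemma 4 is at least $\chi_f(\mathcal F)-\varepsilon$. The family $\mathcal F_m$ has type $(a,b,c,d)$, and we call its rectangles *old*. Choose windows for its ports, and a number $\rho$ to the right of all coordinates and windows. In each window $W_z$ pick six numbers

$$l<z'<l'<p<z''<p',$$

and add the two *new* rectangles $\langle l,p,\rho+1\rangle$ and $\langle l',p',\rho+1\rangle$. The ports of the resulting family $\mathcal F'$ are $\rho$ and the numbers $z',z''$ of all windows. Every rectangle has a port on each side of its apex, as required.

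*Colors.* The two new rectangles of $W_z$ share the point $(p',p)$. Suppose that an old rectangle $\langle l_0,p_0,r_0\rangle$ meets the row of $z$. Then $W_z\subset(l_0,p_0)$ and $[p_0,r_0]\subset[p',\rho+1]$, so it meets both new rectangles. Given a fractional coloring of $\mathcal F'$, take the port $z$ from Lemma 4. The color sets of its two new rectangles are disjoint from each other and from the old colors seen by its row. In total these colors have measure at least $\chi_f(\mathcal F)-\varepsilon+2$.

*Depth.* The row and the column of $\rho$ meet no old rectangle, and every other new port lies in a window. So the old rectangles obey the bounds $(a,b,c,d)$ with respect to the new ports.

Each new row meets at most one new rectangle. This gives the bounds $b+1$ and $d+1$. New rectangles occur only in the strips $\mathbb R\times W_z$, two per strip. In such a strip the old depth is at most $b$, and it is at most $d$ on the new columns. This gives the other two bounds. ∎

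**Lemma 6.** *For every $k\ge2$ there is a diagonal family with $\omega\le3k$ and $\chi_f\ge7k-5$.*

*Proof.* Start with the family of Lemma 3, and apply Lemma 5 a total of $k-1$ times with $\varepsilon=1/(2k)$. After $i\le k-1$ applications the type is $(3k,\,2k+i,\,2k,\,k+i)$. The bound on the columns has not grown, so after a reflection the first two entries are again $3k$ and $2k$. We can therefore apply Lemma 5 another $k-1$ times while the first entry stays $3k$. In the end

$$\chi_f\ge3k+(2k-2)\Big(2-\frac1{2k}\Big)\ge7k-5.\qquad∎$$

### 3.2 From Rectangles to Tasks

Call an LP relaxation of UFPP in the variables $x_i$ *edge-local* if each of its inequalities holds for all feasible sets and has its support in some $\mathcal T_e$. The number of inequalities is not restricted.

**Theorem 2.** *For every $\varepsilon>0$ there is a weighted UFPP instance, with increasing capacities and $d_i\ge\frac45b_i$ for all tasks, on which*

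1. *$\mathrm{LP}_{\mathrm{MISR}}$ has integrality gap at least $7/3-\varepsilon$;*
2. *every edge-local relaxation has integrality gap at least $7/3-\varepsilon$;*
3. *$\mathrm{LP}^+_{\mathrm{UFPP}}$ has integrality gap at least $28/3-\varepsilon$.*

*Proof.* Take the family of Lemma 6 for a large $k$, and rename its distinct coordinates $1,\dots,m$ in increasing order. These are the vertices of the path. The edge $\{v,v+1\}$ gets capacity $5^v$. The rectangle $\langle l_i,p_i,r_i\rangle$ becomes a task from $p_i$ to $r_i$ with demand $d_i=5^{p_i}-5^{l_i}$. Thus $b_i=5^{p_i}$, $d_i\ge\frac45b_i$, and

$$T_i=(p_i,r_i)\times(5^{l_i},5^{p_i}).$$

Let $p_i<p_j$. The closed rectangles intersect exactly when $p_j\le r_i$ and $l_j\le p_i$. Equality cannot occur in a diagonal family, so this happens exactly when $T_i$ and $T_j$ intersect. In that case both tasks use the edge $\{p_j,p_j+1\}$ and $d_i\ge4\cdot5^{l_j}$, so $d_i+d_j>5^{p_j}$. Hence the feasible sets are precisely the independent sets.

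By (1), there are weights with total at least $7k-5$ under which every feasible set has weight at most 1. The vector $y\equiv1/(3k)$ is feasible for $\mathrm{LP}_{\mathrm{MISR}}$ and has value at least $(7k-5)/(3k)$. This proves the first claim.

The rectangles of $\mathcal T_e$ meet a common vertical line, so they form an interval graph with clique number at most $3k$. They can therefore be partitioned into $3k$ feasible sets, some possibly empty. On $\mathcal T_e$, the vector $y$ is the average of the incidence vectors of these sets. So $y$ satisfies every inequality of an edge-local relaxation, which proves the second claim.

Finally, $x:=4y$ satisfies the point constraints of $\mathrm{LP}^+_{\mathrm{UFPP}}$, and its entries are at most $2/3$. The tasks that use $\{v,v+1\}$ have distinct apices $p_i\le v$, so their total demand is below $\frac54\cdot5^v$. Thus $x$ also satisfies the capacity constraints, which proves the third claim. ∎

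## 4 Integrality Gap at Least 13/3 for Arbitrary Rectangles

In this section all weights are 1. The rectangles are closed and have integer coordinates, so rectangles that touch count as intersecting. To obtain open rectangles with the same intersection graph, enlarge each by $1/4$ on every side.

### 4.1 A Pattern and a Sheet

The *pattern* consists of the 13 rectangles in Figure 1. Their interiors are pairwise disjoint, and they lie in the interior of the square $[0,8]^2$.

```
U e f f V
U g h h V
U T T T V
U a b P V
U c d P V
U S S S V
```

**Fig. 1.** The pattern. Each letter marks a unit square of $[1,6]\times[1,7]$. The squares with the same letter form one closed rectangle.

**Lemma 7.** *An independent set of the pattern has at most 3 members. Consequently, the pattern needs at least 5 colors.*

*Proof.* The sets $\{a,b,c,d\}$, $\{b,d,P\}$, and $K:=\{e,f,g,h\}$ are cliques. Let $\Lambda:=\{S,T,P,a,b,c,d\}$, and let $I$ be independent.

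Since $P$ touches both $S$ and $T$, an independent triple in $\Lambda$ would consist of $S$, $T$, and one of $a,b,c,d$. But each of these four touches $S$ or $T$. Hence $|I\cap\Lambda|\le2$. If $I$ contains neither $U$ nor $V$, then $|I|\le2+1$.

If $U\in I$ then $I\cap\Lambda\subseteq\{b,d,P\}$, and if $V\in I$ then $I\cap\Lambda\subseteq\{a,b,c,d\}$. In both cases $|I\cap\Lambda|\le1$. So if $I$ contains exactly one of $U,V$, then $|I|\le1+1+1$. If it contains both, then $I\cap K=\emptyset$ and $|I|\le2+1$.

Four color classes cover at most 12 rectangles, which gives the second claim. ∎

Let $L$ be a positive integer and $M:=L\cdot8^L$. Divide $[0,M]^2$ into $L\times L$ square blocks of side $8^L$. The block in position $(i,j)$ has *shape* $t:=(i+j)\bmod L$. Divide each block of shape $t$ into *tiles* of width $8^{t+1}$ and height $8^{L-t}$. Put a copy of the pattern in each tile, by scaling and translating $[0,8]^2$ onto the tile. We call the resulting family the *sheet*.

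All tiles have the same area, and all coordinates are integers. Each shape occurs exactly once in every row and every column of blocks.

Given a set $I$ of rectangles, call a tile *active* if its copy of the pattern has a member in $I$. The next lemma says that the active tiles lie almost entirely in the product of the two projections of $I$.

**Lemma 8.** *Let $I$ be a subset of the sheet. Let $X$ and $Y$ be the unions of the projections of its members to the horizontal and the vertical axis. Then the active tiles have total area at most $|X|\cdot|Y|+16M^2/L$.*

*Proof.* Call $[n8^t,(n+1)8^t]$, for an integer $n$, a *$t$-interval*. Let $X_t$ be the union of the $t$-intervals contained in $X$, so that $X=X_0\supseteq X_1\supseteq\dots\supseteq X_L$.

For $0\le t<L$, let $B_t$ be the union of the $(t+1)$-intervals that are not contained in $X$ but have a $t$-subinterval contained in $X$. Such a subinterval lies in $X_t$, and its interior avoids $X_{t+1}$. Hence $|B_t|\le8(|X_t|-|X_{t+1}|)$, and so

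$$\sum_{t=0}^{L-1}|B_t|\le8M.$$

The horizontal projection of a tile of shape $t$ is a $(t+1)$-interval, and that of each rectangle in the tile contains a $t$-interval. If the tile is active, its projection therefore lies in $X$ or in $B_t$.

In each column of blocks, shape $t$ occupies height $M/L$. So the active tiles whose horizontal projection is not contained in $X$ have total area at most $\sum_t|B_t|\cdot M/L\le8M^2/L$. The same argument, with $L-1-t$ in place of $t$, applies to vertical projections and $Y$. All other active tiles lie in $X\times Y$. ∎

### 4.2 Superimposing Sheets

Fix $k\ge2$. For $j=1,\dots,k$, divide the square $[0,M^k]^2$ into a grid of *frames* of width $M^{k-j+1}$ and height $M^j$. In each frame place a copy of the sheet, stretched by $M^{k-j}$ horizontally and by $M^{j-1}$ vertically. These copies form *layer* $j$. Let $\mathcal R$ be the union of the $k$ layers.

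The tiles of each layer partition the square, and the tiles of all layers have the same area. So every layer has the same number $N$ of tiles, and $|\mathcal R|=13kN$.

We use the following alignment property, for layers $j<j'$:

- The $x$-coordinates of the vertical sides of rectangles in layer $j$ are multiples of $M^{k-j}$, and hence of the frame width of layer $j'$.
- The $y$-coordinates of the horizontal sides of rectangles in layer $j'$ are multiples of $M^{j'-1}$, and hence of the frame height of layer $j$.

**Lemma 9.** *For every independent set $I\subseteq\mathcal R$, at most $(1+16k/L)N$ tiles are active in all layers together.*

*Proof.* For a frame $F$, consider the members of $I$ that belong to its copy of the sheet. Let $X_F$ and $Y_F$ be the unions of their horizontal and vertical projections, and let $D_F:=X_F\times Y_F\subseteq F$.

We claim that distinct sets $D_F$ overlap only in measure zero. This is clear within a layer. Suppose that a point $(x,y)$, with neither coordinate an integer, lies in $D_F\cap D_{F'}$, where $F$ and $F'$ belong to layers $j<j'$.

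Some $R\in I$ from $F$ has $x$ in its horizontal projection. By alignment, this projection contains that of the whole frame $F'$. Likewise, some $R'\in I$ from $F'$ has $y$ in its vertical projection, which then contains that of $F$. Since $R\subseteq F$ and $R'\subseteq F'$, the horizontal projection of $R$ contains that of $R'$, and the vertical projection of $R'$ contains that of $R$. So $R$ and $R'$ intersect, a contradiction.

Thus the sets $D_F$ have total area at most $M^{2k}$. By Lemma 8, the active tiles of $F$ have area at most $\operatorname{area}(D_F)+(16/L)\operatorname{area}(F)$. The frames have total area $kM^{2k}$, so the active tiles have total area at most $(1+16k/L)M^{2k}$. Each tile has area $M^{2k}/N$. ∎

**Lemma 10.** *Every point lies in at most $k+2$ rectangles of $\mathcal R$.*

*Proof.* Fix a point $q$. The rectangles of one layer have disjoint interiors, so at most four of them contain $q$. At most two do if $q$ is on no vertical side in that layer, or if it is on no horizontal side in that layer. At most one does if $q$ is on no side in that layer.

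If at most one layer has rectangles containing $q$, the depth is at most $4\le k+2$. Otherwise, let $j<j'$ be any two such layers. Rectangles lie in the interiors of their frames, so $q$ is interior to a frame of each of the two layers. By alignment, $q$ is on no vertical side in layer $j$ and on no horizontal side in layer $j'$.

Therefore the first and the last layer containing $q$ contribute at most two rectangles each, and every layer between them contributes at most one. ∎

**Theorem 3.** *For every $k\ge2$ there is a family $\mathcal R$ of axis-parallel rectangles with $\omega\le k+2$ and $\chi\ge5k$, on which the unit-weight value of $\mathrm{LP}_{\mathrm{MISR}}$, and hence also $\tau$, is at least*

$$\frac{13}{3}\Big(1-\frac3k\Big)\nu.$$

*In particular, the integrality gap of $\mathrm{LP}_{\mathrm{MISR}}$ for arbitrary rectangles with unit weights is at least $13/3$.*

*Proof.* Take $L:=80k^2$. By Lemma 9, an independent set makes at most $\frac{5k+1}{5k}N$ tiles active. By Lemma 7 it has at most three members in each of them, so $\nu\le3\cdot\frac{5k+1}{5k}N$.

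By Lemma 10, the vector $y\equiv1/(k+2)$ is feasible. Its value is

$$\frac{13kN}{k+2}\ \ge\ \frac{13}{3}\cdot\frac{k}{k+2}\cdot\frac{5k}{5k+1}\cdot\nu\ \ge\ \frac{13}{3}\Big(1-\frac3k\Big)\nu.$$

In a proper coloring, each of the $kN$ tiles is active for at least five color classes, again by Lemma 7. Counting pairs of a color class and a tile active for it gives

$$\chi\cdot\frac{5k+1}{5k}N\ge5kN.$$

Hence $\chi\ge25k^2/(5k+1)>5k-1$, and so $\chi\ge5k$. ∎

## References

1. D. Ajwani, R. Gajjala, R. Raman, and S. Ray. Counterexamples to Wegner's conjecture for rectangles. arXiv:2606.17854, 2026.
2. A. Anagnostopoulos, F. Grandoni, S. Leonardi, and A. Wiese. Constant integrality gap LP formulations of unsplittable flow on a path. In *IPCO*, 2013.
3. E. Asplund and B. Grünbaum. On a coloring problem. *Math. Scand.*, 8:181–188, 1960.
4. A. K. Bal. A 64-rectangle counterexample to Wegner's conjecture and LP gaps up to 5/2. arXiv:2607.11318, 2026.
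5. M. de Berg, A. Markovic, and G. Woeginger. Colouring contact graphs of squares and rectilinear polygons. In *EuroCG*, 2016.
6. P. Bonsma, J. Schulz, and A. Wiese. A constant factor approximation algorithm for unsplittable flow on paths. In *FOCS*, pages 47–56, 2011.
7. J. P. Burling. PhD thesis, University of Colorado, 1965.
8. M. Caoduro, J. Cslovjecsek, M. Pilipczuk, and K. Węgrzycki. Independence number of intersection graphs of axis-parallel segments. Preprint, 2022.
9. P. Chalermsook and J. Chuzhoy. Maximum independent set of rectangles. In *SODA*, pages 892–901, 2009.
10. P. Chalermsook and B. Walczak. Coloring and maximum weight independent set of rectangles. In *SODA*, 2021.
11. C. Chekuri, A. Ene, and N. Korula. Unsplittable flow in paths and trees and column-restricted packing integer programs. In *APPROX*, pages 42–55, 2009.
12. J. R. Correa, L. Feuilloley, P. Pérez-Lantero, and J. A. Soto. Independent and hitting sets of rectangles intersecting a diagonal line: algorithms and complexity. *Discrete Comput. Geom.*, 53, 2015.
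13. D. Eppstein, M. Bern, and B. Hutchings. Algorithms for coloring quadtrees. *Algorithmica*, 32, 2002.
14. F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *STOC*, 2022.
15. T. Hixon. *Hook Graphs and More: Some Contributions to Geometric Graph Theory.* Master's thesis, TU Berlin, 2013.
16. H. A. Kierstead and W. T. Trotter. An extremal problem in recursive combinatorics. *Congr. Numer.*, 33, 1981.
17. A. Kostochka. Coloring intersection graphs of geometric figures with a given clique number. In *Towards a Theory of Geometric Graphs*, Contemp. Math. 342, 2004.
18. T. Krawczyk and B. Walczak. On-line approach to off-line coloring problems on graphs with geometric representations. *Combinatorica*, 37, 2017.
19. J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 26, 2013.
20. S. Zerbib. A linear bound for piercing axis-parallel rectangles. arXiv:2612.25000, 2026.
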